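\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}

\title{Memory and Replay Required for Perfect Recall\\ of Gaussian Tasks in the Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner can resist forgetting by storing information about old tasks or by replaying them.
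We determine how much of each is needed, over all learning rules, in a basic model: $\lfloor\alpha N\rfloor$ binary classification tasks with independent Gaussian class means in $N$ dimensions, $0<\alpha<2$, are presented $R$ times in the same order and must then be solved by one perceptron.
For every fixed $R$, classifying all the class means correctly takes $\Theta(N^2\log^{(2R)}N)$ bits of memory, where $\log^{(2R)}$ is the logarithm iterated $2R$ times.
Learning without replay thus costs $\Theta(N^2\log\log N)$ bits, and each replay adds two logarithms.
With $\Theta(N^2)$ bits, the optimal number of passes is $\frac12\log^*N+O(1)$.
With between $N\log^2N$ and $N^2/\log N$ bits, it is $\log^*N+O(1)$, and a Hebbian correction rule attains it.
We obtain the corresponding laws when a fraction of the tasks may be forgotten.
The lower bounds rest on a stochastic-process argument showing that unpredictable weights interfere with a compressed memory, even far into the tail of its margin distribution.
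\end{abstract}

\section*{Introduction}
Networks trained on one task after another tend to lose what they learned first. Many proposed remedies, for brains and for machines, draw on one of two resources. The first is additional memory, in the form of hidden synaptic variables, consolidation terms or stored examples \citep{benna2016,kirkpatrick2017}. The second is replay of the old tasks. A theory of continual learning should say how much of each is needed and how one can be exchanged for the other.

The perceptron is a natural place to ask this question. Given all the data at once, a perceptron with $N$ weights can classify $\alpha N$ random patterns for any $\alpha<2$ \citep{cover1965,gardner1988}. For sequential learning, one line of work follows the dynamics of particular rules. \citet{murray2020} found that a margin-based rule recalls of order $N$ recent patterns, and \citet{evron2023} bounded the forgetting of sequential max-margin projections when tasks recur. \citet{schmid2024} studied supervised learning (SL) and reinforcement learning (RL) on a sequence of Gaussian classification tasks. They found that both rules forget quickly and at similar rates, and suggested that other rules could do considerably better. Results about particular rules cannot say where such improvements must end.

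A second line of work proves limits that hold for every rule. The closest result is that of \citet{dagan2019}, who constructed a distribution of separable datasets on which finding an approximate separator in one pass requires $\Omega(N^2)$ bits, and showed that this is tight up to logarithmic factors. \citet{chen2022} proved one-pass and multi-pass memory bounds for continual learning of specially constructed hypothesis classes. For Gaussian patterns, the limiting margin distributions reached by message-passing and Lipschitz algorithms have been characterized \citep{montanari2024,huang2026}, but those algorithms have unrestricted access to the data. These results do not determine the memory or replay needed to retain every one of a sequence of random tasks.

Here we determine the memory up to a constant factor and the number of passes up to an additive constant, for the Gaussian tasks of \citet{schmid2024} presented in cyclic order at any load $0<\alpha<2$. Although a solution with a positive margin exists and takes only $O(N\log N)$ bits to describe, finding one in any fixed number of passes requires \emph{more than quadratic} memory. The exchange rate is simple. Each pass exponentiates the inverse of the forgotten fraction twice if the memory is quadratic, and once if it is much smaller. Iterated logarithms are known to govern the trade-off between rounds and communication for sparse set disjointness \citep{saglam2013}. In our setting they come from Gaussian tails, and the main step is to show that no way of encoding old tasks can remove those tails.

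\section*{Bounded-memory framework for continual learning}
Fix $0<\alpha<2$ and let $P=\lfloor\alpha N\rfloor$. Task $t=1,\ldots,P$ has labels $y=\pm1$ and inputs $\bx\sim\mathcal N(y\bmu_t,\sigma^2\mathbb I)$, where $\bmu_t=\bxi_t/\sqrt N$ and the $\bxi_t$ are independent standard Gaussian vectors in $\RR^N$. For a unit vector $\bw$, the classifier $\mathrm{sign}(\bw\cdot\bx)$ has test error
\begin{equation}\label{eq:test}
\Phi\left(-\frac{\bxi_t\cdot\bw}{\sigma\sqrt N}\right)
\end{equation}
on task $t$, where $\Phi$ is the standard normal distribution function. We call $\bxi_t\cdot\bw$ the \emph{margin} of the task. The task is \emph{lost} if its margin is at most zero, in which case performance is no better than chance at any noise level.

The tasks are presented in the order $1,\ldots,P$, and this pass is made $R\ge1$ times. A \emph{learner with $S$ bits} carries a state in $\{0,1\}^S$ from each presentation to the next. Its new state is an arbitrary measurable function of the old state, the current vector $\bxi_t$, the time, and a random seed independent of the tasks. At the end it produces a unit vector $\bw$ from its state and the seed. Computation within a presentation is unrestricted.

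Since samples and rewards can be simulated from $\bxi_t$, this definition covers SL and RL with any number of trials per task. It also covers hidden synaptic variables, buffers and auxiliary networks, provided that they are stored within the $S$ bits and the final readout is linear.

A learner \emph{attains} $\varepsilon$ if, with probability at least $1/2$, it loses fewer than $\varepsilon P$ tasks. \emph{Perfect recall} is the case $\varepsilon=1/P$.

We write $\log^{(k)}$ and $\exp^{(k)}$ for the $k$-fold natural logarithm and exponential. We write $\log^*u$ for the least $k\ge0$ with $u\le\exp^{(k)}(1)$, so that $\log^*u=0$ for $u\le1$. The norms $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$ are the Euclidean, $\ell_1$ and operator norms. Constants depend only on $\alpha$ unless stated otherwise, and $N$ always exceeds a threshold depending only on $\alpha$. The matrix $X$ with rows $\bxi_t$ satisfies
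\begin{equation}\label{eq:norm}
\|X\|\le4\sqrt N
\end{equation}
with probability at least $1-e^{-N}$, by the standard bound for Gaussian matrices \citep{vershynin2018}.

\section*{Memory and replay in the perceptron}

\subsection*{The cost of recall}
Our first result gives the memory needed for a given number of passes.

\begin{theorem}\label{thm:memory}
For each $0<\alpha<2$ there is a constant $C$ such that the following holds for all large $N$. Let $R\ge1$ and $\varepsilon\ge1/P$, and suppose that $\ell=\log^{(2R)}(1/\varepsilon)$ is defined and at least $C$. Then the least memory $S$ with which $R$ passes attain $\varepsilon$ satisfies
\[
\ell N^2/C\le S\le C\ell N^2 .
\]
In particular, for fixed $R$, perfect recall takes $\Theta(N^2\log^{(2R)}N)$ bits.
\end{theorem}

The second gives the number of passes needed for a given memory, down to nearly the size of the weight vector.

\begin{theorem}\label{thm:passes}
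Let $0<\alpha<2$ and let $N$ be large. Let $S=bN^2\ge N\log^2N$, let $1/P\le\varepsilon\le1/2$, and put $L=\log^*(1/\varepsilon)$. The least number of passes with which $S$ bits attain $\varepsilon$ is
\[
\tfrac12\,(L-\log^*b)_++\tfrac12\min\{L,\log^*(1/b)\}+O(1),
\]
where the $O(1)$ term is bounded in terms of $\alpha$ alone.
\end{theorem}

For perfect recall, this is $\log^*N+O(1)$ whenever $S\le N^2/\log N$. For any fixed $b>0$ it is $\frac12\log^*N+O(1)$, with a constant that now also depends on $b$. We prove the lower bounds first and then describe rules that attain them. The four lemmas used along the way are proved in the appendix.

\subsection*{Interference from unpredictable weights}
Consider an old task $\bxi$ about which the learner has kept at most $BN$ nats, and a weight vector $\bw$ that is then chosen using other tasks. If $\bw$ is hard to predict, the margin $\bxi\cdot\bw$ fluctuates. Fluctuation alone would not cause forgetting, since it might be bounded or one-sided. The following lemma excludes both possibilities.

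\begin{lemma}\label{lem:tail}
Let $0<\delta\le1/100$, $B\ge0$ and $A\ge1$. Let $\bxi$ and $\bw$ be independent random vectors in $\RR^N$ with $|\bw|\le1$ and $\EE(\bxi\cdot\bw)^2\le A^2$. Suppose that $\bxi$ has density at most $e^{BN}$ relative to the standard Gaussian law, and that every ball of radius $\delta$ contains $\bw$ with probability at most $e^{-\delta N/2}$. Then
\[
A\,\PP(\bxi\cdot\bw<-1)^{1/2}\ge\tfrac34\,\Phi\bigl(-A\delta^{-5}e^{B/\delta^2}\bigr)-10e^{-\delta^2N}.
\]
\end{lemma}

Related anti-concentration bounds were proved by \citet{chakrabarti2012} and \citet{vidick2012} for sets of Gaussian measure at least $e^{-cN}$, with $c$ small. We need $B$ to be arbitrarily large, and we need a one-sided bound many standard deviations from the mean. We obtain it by revealing $\bw$ gradually through Gaussian noise, which is the stochastic localization of \citet{eldan2013}. The conditional mean of the margin is then a continuous martingale, and we show that its quadratic variation is almost never small.

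The probability in Lemma~\ref{lem:tail} is doubly exponentially small in $B$. One exponential converts stored bits into precision, and the other converts precision into a Gaussian tail. These are the two exponentials gained in each pass.

A learner that revisits old tasks can use them to choose among many candidate weight vectors. To allow for this, we need a version of the lemma that fails with exponentially small probability.

\begin{lemma}\label{lem:block}
Let $0<\delta\le1/100$, $B\ge0$ and $1\le n\le N$, and suppose that
\[
\eta:=\exp\bigl(-\delta^{-14}e^{48B/\delta^2}\bigr)\ge1/N .
\]
Let $\mu$ be a probability law on $n\times N$ matrices with density at most $e^{BnN}$ relative to the standard Gaussian law. Let $\nu$ be a measure of total mass at most one on the unit ball that gives every ball of radius $\delta$ mass at most $e^{-\delta N}$. Let $E$ be the set of pairs $(Z,\bw)$ such that $\|Z\|\le\sqrt n/\delta$ and at most $\eta n$ entries of $Z\bw$ are below $-1$. Then $(\mu\otimes\nu)(E)\le e^{-\eta n}$.
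\end{lemma}

\subsection*{Limits on what replay can repair}
We apply Lemma~\ref{lem:block} once per pass, working backward in time. If the final weights lose very few tasks, they must have been nearly predictable one pass earlier. Repeating the argument, they must have been roughly predictable before half of the tasks had been seen, which is impossible.

\begin{proposition}\label{prop:lower}
Let $u_1$ be a sufficiently large constant, let $b=S/N^2$, and define
\begin{equation}\label{eq:rec}
u_{k+1}=\exp\bigl(u_k^{15}\exp(b\,u_k^4)\bigr).
\end{equation}
If $u_{R+1}\le\sqrt N$, then every learner with $S$ bits and $R$ passes loses more than $P/u_{R+1}$ tasks with probability at least $1-e^{-N^{1/3}}$.
\end{proposition}

\begin{proof}
We may fix the seed. Put $\delta_k=1/u_k$. For $0\le k\le R$, define the block of tasks
\[
I_k=\{t:\ 2^{-k-1}P<t\le2^{-k}P\},
\]
and let $n_k=|I_k|$. Thus $I_0$ is the second half of the sequence, and $I_{k+1}$ comes just before $I_k$. Write $X_k$ for the rows of $X$ in $I_k$ and $X_{-k}$ for the other rows. Since $2^{k-1}u_1\le u_k\le\sqrt N$, a large $u_1$ ensures that $\delta_kN\le n_k\le N$ and $u_k\ge96k$ for $1\le k\le R$.

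\emph{What the learner knows about a block.}
For $1\le k\le R$, let $H_k$ consist of the $2k$ states with which the learner enters and leaves $I_k$ in passes $1,\ldots,k$. The event $H_k=h$ is the intersection of a condition on $X_k$ and a condition on $X_{-k}$. Hence $X_k$ and $X_{-k}$ are independent given $H_k=h$, and $X_k$ has conditional density at most $1/\PP(H_k=h)$ relative to the Gaussian law.

Outside a set of values $h$ of total probability at most $e^{-N}$, this density is at most
\[
2^{2kS}e^N\le e^{B_kn_kN},\qquad B_k:=\frac{b\,u_k^4+1}{48u_k^2}.
\]
Here we used $n_k\ge N/u_k$, $u_k\ge96k$ and $u_k\le\log N$. Let $\eta_k$ be the value of $\eta$ in Lemma~\ref{lem:block} for $\delta_k$ and $B_k$. By \eqref{eq:rec}, $\eta_k=\delta_{k+1}^{\,e/u_k}\ge\delta_{k+1}^{1/4}\ge1/N$. Since also $\delta_k\ge\delta_{k+1}^{1/4}$,
\begin{equation}\label{eq:eta}
\eta_kn_k\ge\sqrt{\delta_{k+1}}\,N .
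\end{equation}

\emph{Lists of candidate weights.}
Let $\cL_{R+1}=\{\bw\}$. For $k=R,\ldots,1$ we construct a list $\cL_k$ of at most $e^{\delta_kN}$ points of the unit ball, which is a function of $H_k$.

First note that $\cL_{k+1}$ is a function of $(H_k,X_{-k})$. For $k=R$, this holds because $I_R$ is not seen again after the last state in $H_R$. For $k<R$, it holds because $I_{k+1}$ precedes $I_k$. Each state in $H_{k+1}$ is therefore computed from the initial state or from a state in $H_k$, using only tasks outside $I_k$. It follows that $\cL_{k+1}$ and $X_k$ are independent given $H_k$.

For each value $h$ of $H_k$, the measure
\[
\nu_h(F)=e^{-\delta_{k+1}N}\,\EE\bigl[\,|\cL_{k+1}\cap F|\ \big|\ H_k=h\bigr]
\]
has total mass at most one. As long as some closed ball of radius $\delta_k$ has remaining mass greater than $e^{-\delta_kN}$, remove it and put its center in $\cL_k$. The center can be taken in the unit ball. This stops after at most $e^{\delta_kN}$ steps, and the remaining measure satisfies the hypothesis of Lemma~\ref{lem:block}.

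Call step $k$ \emph{bad} if \eqref{eq:norm} holds and some $\bv\in\cL_{k+1}$ is farther than $\delta_k$ from $\cL_k$, yet has at most $\eta_kn_k$ margins below $-1$ on $I_k$. Note that \eqref{eq:norm} implies $\|X_k\|\le\sqrt{n_k}/\delta_k$. For each non-exceptional $h$, conditional independence and Lemma~\ref{lem:block} bound the expected number of such $\bv$ by $e^{\delta_{k+1}N-\eta_kn_k}$. By \eqref{eq:eta},
\[
\PP(\text{step $k$ is bad})\le e^{-N}+e^{-\delta_{k+1}N}\le2e^{-\sqrt N}.
\]

\emph{Tracing the output backward.}
Suppose that \eqref{eq:norm} holds, no step is bad, and $\bw$ loses at most $\delta_{R+1}P$ tasks. Let $1\le j\le R+1$ and $|\bv-\bw|\le2\delta_j$. A task with $\bxi_t\cdot\bv<-1$ is either lost by $\bw$ or has $|\bxi_t\cdot(\bv-\bw)|>1$. Hence
\begin{equation}\label{eq:count}
\#\{t:\bxi_t\cdot\bv<-1\}\le2\delta_jN+64\delta_j^2N\le\sqrt{\delta_j}\,N .
\end{equation}
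Start from $\bv_{R+1}=\bw$, and suppose that $\bv_{k+1}\in\cL_{k+1}$ is within $2\delta_{k+1}$ of $\bw$. By \eqref{eq:eta} and \eqref{eq:count}, and because step $k$ is not bad, some $\bv_k\in\cL_k$ is within $\delta_k$ of $\bv_{k+1}$. It is then within $2\delta_k$ of $\bw$. We arrive at $\bv_1\in\cL_1$ with $|\bv_1|\ge1/2$ and at most $\sqrt{\delta_1}N$ margins below $-1$. For large $u_1$, this number is at most $n_0/100$.

But $\cL_1$ depends only on the first half of the tasks, so it is independent of $X_0$. A fixed vector of norm at least $1/2$ has margin below $-1$ on each task of $I_0$ independently, with probability at least $\Phi(-2)>1/50$. By Hoeffding's inequality, such a $\bv_1$ exists with probability at most $\exp(\delta_1N-n_0/5000)$, which is at most $e^{-\alpha N/20000}$ for large $u_1$. Since $R\le\log_2N$, the exceptional probabilities add up to at most $e^{-N^{1/3}}$.
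\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:memory} and~\ref{thm:passes}]
Put $a_k=u_k^{16}$. If $a_{R+1}\le1/\varepsilon$, then $u_{R+1}\le P^{1/16}\le\sqrt N$, and Proposition~\ref{prop:lower} shows that $\varepsilon$ is not attained. Attaining $\varepsilon$ therefore requires $a_{R+1}>1/\varepsilon$. From \eqref{eq:rec},
\[
a_{k+1}\le\exp(a_k)\ \text{ if }a_k\le1/b,\qquad
a_{k+1}\le\exp^{(2)}(a_k)\ \text{ if }b\le u_k .
\]

If $b\ge1$, then $a_2\le\exp^{(2)}(a_1b)$ and $b\le u_2$. Attaining $\varepsilon$ thus requires
\begin{equation}\label{eq:necessary}
\exp^{(2R)}(a_1b)>1/\varepsilon .
\end{equation}
This gives $2R\ge L-\log^*b-O(1)$, and also $b>\ell/a_1$. A learner with $b<1$ is a special case of one with $b=1$, so \eqref{eq:necessary} excludes it when $\ell\ge a_1$. This proves the lower bound in Theorem~\ref{thm:memory}, and that in Theorem~\ref{thm:passes} for $b\ge1$.

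If $b<1$, put $L'=\log^*(1/b)$. The quantity $\log^*a_k$ starts at a constant and must reach $L$. It grows by at most one per step while it is below $L'$, and by at most two per step afterward. Hence $R\ge\min\{L,L'\}+\frac12(L-L')_+-O(1)$, which is the stated bound.
\end{proof}

\subsection*{Learning rules that attain the limits}
Our learners first find a rough solution on most of the input coordinates. Each later pass recruits a small group of unused coordinates to repair the tasks whose margins are too low. Repair on fresh coordinates goes back to the algorithm of \citet{kim1998} for the binary perceptron; see also \citet{jo2026}.

Call a vector $\bw$, not necessarily of unit length, \emph{$u$-good at level $\kappa$} if
\[
\sum_{t=1}^P(\kappa-\bxi_t\cdot\bw)_+^2\le Nu^{-8}.
\]
Let $\theta=(2-\alpha)/4$, and let $u_*$ be a sufficiently large constant.

\begin{lemma}\label{lem:start}
There are constants $\rho,C_1\ge1$ such that, using only the first $\lfloor(1-\theta)N\rfloor$ coordinates of the tasks, a learner can find with probability at least $0.9$ a vector of norm at most $3\rho$ that is $u$-good at level $2$, in each of the following cases:
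\begin{enumerate}
\item[(a)] $u=u_*$, with $O(1)$ passes and $O(N\log N)$ bits;
\item[(b)] $u=\exp^{(2)}(\ell)$ for any $\ell\ge u_*$, with one pass and $C_1\ell N^2$ bits.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:repair}
Let $u_*\le u\le\log P$. Suppose that the learner holds a vector $\bw$ that depends only on the coordinates used so far and is $u$-good at level $\kappa$. In one more pass, using $m=\lceil N/u^3\rceil$ new coordinates, it can find with conditional probability at least $1-2e^{-u}$ a correction $\bd$ such that $|\bd|\le2/u$ and $\bw+\bd$ is $u'$-good at level $\kappa-3/u$, in each of the following cases:
\begin{enumerate}
\item[(a)] $u'=\exp(u)$, with $O(N\log N)$ bits;
\item[(b)] $u'=\exp^{(2)}(u)$, with $N^2/u+O(N\log N)$ bits.
\end{enumerate}
\end{lemma}

The rule in case (a) is Hebbian, gated by the margin deficit. With $\bg_t$ denoting the new coordinates of $\bxi_t$, it accumulates
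\begin{equation}\label{eq:hebb}
\bd=\frac2m\sum_t(\kappa-\bxi_t\cdot\bw)_+\,\bg_t .
\end{equation}
The rule in case (b) stores the new coordinates of every task at precision $e^{-u}$ and solves a convex feasibility problem at the end of the pass. As the deficits shrink, fewer coordinates are needed, and the same memory holds each of them more precisely. This supplies the second exponential.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:memory} and~\ref{thm:passes}]
Start with Lemma~\ref{lem:start} and apply Lemma~\ref{lem:repair} until $u\ge1/\varepsilon$. If a pass would begin with $u>\log P$, run it with $\log P$ in place of $u$. It then ends with $u'\ge P\ge1/\varepsilon$, so this cap never adds a pass.

The values of $u$ used in the repairs satisfy $\sum1/u\le3/u_*$. For large $u_*$, the repairs therefore use at most $\theta N$ coordinates, lower the level by at most $1$, add at most $1$ to the norm, and fail with total probability at most $0.1$. On success, the final value of $u$ is at least $\max\{u_*,1/\varepsilon\}$, and the number of margins below $1/2$ is at most $4Nu^{-8}<P/u\le\varepsilon P$. After normalization,
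\begin{equation}\label{eq:margin}
\#\{t:\bxi_t\cdot\bw<\kappa_0\}<\varepsilon P,\qquad\kappa_0:=1/(6\rho+2).
\end{equation}

For Theorem~\ref{thm:memory}, use case (b) of both lemmas. After $R$ passes, this reaches $\exp^{(2R)}(\ell)=1/\varepsilon$ with $C_1\ell N^2$ bits.

For Theorem~\ref{thm:passes} with $b\ge C_1u_*$, do the same with $\ell=b/C_1$. This takes $\frac12(L-\log^*b)_++O(1)$ passes. For smaller $b$, start with Lemma~\ref{lem:start}(a), use Lemma~\ref{lem:repair}(a) while $u<2/b$, and use Lemma~\ref{lem:repair}(b) afterward. The memory is at most $S/2+O(N\log N)\le S$. With $L'=\log^*(1/b)$, the number of passes is at most $\min\{L,L'\}+\frac12(L-L')_++O(1)$. This is the stated bound, because $\log^*b=O(1)$ in this range.
\end{proof}

\subsection*{Impact of input noise}
The results translate into statements about the test error \eqref{eq:test}, averaged over tasks. A lost task has error at least $1/2$. A learner whose mean test error is below $\varepsilon/2$ with probability at least $1/2$ therefore attains $\varepsilon$, and both lower bounds apply to it at every noise level. Conversely, by \eqref{eq:margin}, our learners reach mean test error at most $2\varepsilon$ whenever $\sigma^2N\le\kappa_0^2/(2\log(1/\varepsilon))$.

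Some restriction on the noise is unavoidable. By \eqref{eq:norm}, no unit vector has error below $\Phi(-1)$ on more than $16/\sigma^2$ tasks. At fixed $\sigma$, the readout itself thus limits the number of tasks that can be performed well. At low noise, good weights exist for all $P$ tasks, and memory and replay determine whether they can be found.

\section*{Discussion}
We have determined the trade-off between memory and replay for a perceptron learning Gaussian tasks below capacity. The bounds limit the improvements that \citet{schmid2024} anticipated. Without replay, a learner with $O(N^2)$ bits loses a positive fraction of $\alpha N$ tasks, however small $\alpha$ is and whether it uses SL, RL or any other rule. The same is true after any fixed number of replays. On the other hand, the best achievable fraction falls so quickly with replay that $\log^*N+O(1)$ passes give perfect recall with $O(\log N)$ bits per weight.

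The results depend on several features of the model. The readout must be a single perceptron, and the lower bounds do not apply to readouts that may consult a table of exceptions. The superquadratic bound concerns real-valued patterns, since binary patterns could be stored exactly in $PN$ bits. Our learners are given the class means, so we have not counted the trials needed to estimate them. Finally, the constants in the proofs are large, and iterated logarithms grow slowly. The theorems identify the asymptotic exchange rate between the two resources and should not be read as numerical predictions for small networks.

We have also assumed that tasks recur in the same order in each pass. It remains open whether a learner that chooses which task to replay can reach perfect recall with $O(N)$ presentations and $O(N^2)$ bits. An answer would show how much prioritized replay can gain over uniform replay.

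\appendix
\section*{Derivation of the interference bounds}

\subsection*{Proof of Lemma~\ref{lem:tail}}
We may assume that $\delta^2N\ge3$, since otherwise the right-hand side is negative. Let $\nu$ be the law of $\bw$. Let $\mathbf W$ be a Brownian motion in $\RR^N$ independent of $(\bxi,\bw)$, and observe
\[
\mathbf Y_\tau=\tau\bw+\mathbf W_\tau,\qquad0\le\tau\le T:=\delta N/8 .
\]
The posterior $\nu_\tau$ of $\bw$ has density
\[
f_\tau(\bv)=\exp\bigl(\bv\cdot\mathbf Y_\tau-\tau|\bv|^2/2\bigr)/D_\tau
\]
relative to $\nu$, where $D_\tau$ is the normalizer. Its mean $\mathbf m_\tau$ and covariance $\Gamma_\tau$ obey the filtering equation $d\mathbf m_\tau=\Gamma_\tau\,d\widetilde{\mathbf W}_\tau$, where $\widetilde{\mathbf W}$ is a Brownian motion in the filtration of $\mathbf Y$ \citep{eldan2013,elalaoui2022}.

\emph{The posterior stays spread out.}
Fix $0<\tau\le T$. The normalizer $D_\tau$ is the likelihood ratio of $\mathbf Y_\tau$ against $\mathcal N(0,\tau\mathbb I)$, so $\EE D_\tau^{-1}=1$. Also,
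\[
\EE\exp(\bw\cdot\mathbf Y_\tau-\tau|\bw|^2/2)=\EE e^{\tau|\bw|^2}\le e^T .
\]
The Cauchy--Schwarz inequality gives $\EE f_\tau(\bw)^{1/2}\le e^{T/2}$. Hence
\[
\EE\,\nu_\tau\bigl(f_\tau>e^{\delta N/4}\bigr)=\PP\bigl(f_\tau(\bw)>e^{\delta N/4}\bigr)\le e^{-\delta N/16}.
\]
With probability at least $1-4e^{-\delta^2N}$, we therefore have $\nu_\tau(f_\tau>e^{\delta N/4})\le1/4$. On this event, every union $F$ of at most $e^{\delta N/8}$ balls of radius $\delta$ satisfies
\begin{equation}\label{eq:spread}
\nu_\tau(F)\le\tfrac14+e^{\delta N/4}e^{\delta N/8}e^{-\delta N/2}<\tfrac12 .
\end{equation}

\emph{The covariance has many large eigenvalues.}
Let $k=\lceil\delta^2N\rceil$. On the same event, the $k$th largest eigenvalue of $\Gamma_\tau$ is at least $\delta^2/(8N)$. Otherwise, the variance outside the top $k-1$ eigendirections would be less than $\delta^2/8$. More than half of $\nu_\tau$ would then lie within $\delta/2$ of an affine subspace of dimension $k-1$. The projection of the unit ball onto this subspace can be covered by $(5/\delta)^{k-1}\le e^{\delta N/8}$ balls of radius $\delta/2$. Doubling their radii contradicts \eqref{eq:spread}.

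\emph{The old task cannot avoid these directions.}
Let $\Pi_\tau$ project onto the top $k$ eigendirections of $\Gamma_\tau$. This projection is independent of $\bxi$. Put $r=\exp(-2-B/\delta^2)$. The density bound and the Chernoff bound $\PP(\chi_k^2\le r^2k)\le(r\sqrt e)^k$ give
\[
\PP\bigl(|\Pi_\tau\bxi|^2\le r^2k\bigr)\le e^{BN}(r\sqrt e)^k\le e^{-\delta^2N}.
\]
For each $\tau$, we thus have $|\Gamma_\tau\bxi|^2\ge r^2\delta^6/(64N)$ except with probability $5e^{-\delta^2N}$. By Fubini's theorem and Markov's inequality, this holds for at least half of the times in $[0,T]$, except with probability $10e^{-\delta^2N}$. In that case,
\begin{equation}\label{eq:qv}
\int_0^T|\Gamma_\tau\bxi|^2\,d\tau\ge V:=r^2\delta^7/1024 .
\end{equation}

\emph{The margin has a lower tail.}
Let $z=\bxi\cdot\bw$. By independence, $M_\tau=\bxi\cdot\mathbf m_\tau$ is the conditional mean of $z$ given $\bxi$ and the observations up to time $\tau$. It is a continuous martingale, and its quadratic variation $[M]_T$ is the integral in \eqref{eq:qv}. By the Dambis--Dubins--Schwarz theorem \citep[Chapter~V]{revuz1999}, on a possibly enlarged space we have $M_\tau=M_0+\beta([M]_\tau)$, where $\beta$ is a standard Brownian motion independent of $M_0$.

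Since $\EE M_0^2\le A^2$, we have $M_0\le2A$ with probability at least $3/4$. Let $J$ be the event that $M_\tau\le-2$ for some $\tau\le T$. It occurs whenever $M_0\le2A$, $\beta(V)\le-4A$ and \eqref{eq:qv} all hold. Therefore
\[
\PP(J)\ge\tfrac34\Phi(-4A/\sqrt V)-10e^{-\delta^2N}.
\]
Optional stopping at the first time that $M_\tau\le-2$ gives $\EE[z1_J]\le-2\PP(J)$. Hence
\[
\PP(J)\le\EE[(-1-z)1_J]\le\EE(-1-z)_+\le A\,\PP(z<-1)^{1/2}.
\]
Finally, $4/\sqrt V=128e^2\delta^{-7/2}e^{B/\delta^2}\le\delta^{-5}e^{B/\delta^2}$. \qed

\subsection*{Proof of Lemma~\ref{lem:block}}
The assumption $\eta\ge1/N$ implies $\log N\ge\delta^{-14}$. In particular, $N$ is very large and $\delta^2N\ge\sqrt N$. Suppose that $(\mu\otimes\nu)(E)>e^{-\eta n}$, and draw $(Z,\bw)$ from the normalized restriction $Q$ of $\mu\otimes\nu$ to $E$. Writing $I$ for mutual information,
\begin{equation}\label{eq:kl}
I(Z;\bw)+\KL(Q_Z\|\mu)+\KL(Q_{\bw}\|\nu)=\KL(Q\|\mu\otimes\nu)\le\eta n .
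\end{equation}
All three terms are nonnegative. Moreover, $Q_Z$ has density at most $e^{BnN+\eta n}$ relative to the Gaussian law.

\emph{Selecting one row.}
Independently of $(Z,\bw)$, choose a uniform permutation $\pi$ of the rows and a uniform index $i\in\{1,\ldots,\lceil n/2\rceil\}$. Let $\bxi$ be row $\pi(i)$. Let $U$ record $i$, the indices $\pi(1),\ldots,\pi(i)$, and the contents of rows $\pi(1),\ldots,\pi(i-1)$. Write $Q_U$ for the law of $(\bxi,\bw)$ given $U$, with marginals $\mu_U$ and $\nu_U$, and write $\gamma$ for the standard Gaussian law on $\RR^N$. Then
\begin{align*}
\EE\,\KL(\mu_U\|\gamma)&\le2(BN+\eta), &
\EE\,\KL(Q_U\|\mu_U\otimes\nu_U)&\le2\eta,\\
\EE\,\KL(\nu_U\|\nu)&\le\eta n, &
\EE\,Q_U(\bxi\cdot\bw<-1)&\le\eta,\\
\EE\int(\bxi\cdot\bw)^2\,d(\mu_U\otimes\nu_U)&\le2/\delta^2 .
\end{align*}
The first two bounds follow from the chain rule along the order $\pi$, applied to the relative entropy of $Q_Z$ and to $I(Z;\bw)$. The third follows from convexity, which bounds it by $I(Z;\bw)+\KL(Q_{\bw}\|\nu)$, and from \eqref{eq:kl}. The fourth holds because $\pi(i)$ is a uniform row.

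For the fifth, draw a fresh $\bw'$ from $\nu_U$. This law does not depend on $\pi(i)$. Given $Z$, $i$, $\pi(1),\ldots,\pi(i-1)$ and $\bw'$, the index $\pi(i)$ is therefore uniform among at least $n/2$ rows. So $\EE(\bxi\cdot\bw')^2\le2\,\EE\|Z\|^2/n\le2/\delta^2$.

By Markov's inequality, there is a value of $U$ at which each of the five quantities is at most six times its bound. Fix this value. Pinsker's inequality gives
\[
(\mu_U\otimes\nu_U)(\bxi\cdot\bw<-1)\le6\eta+\sqrt{6\eta}\le9\sqrt\eta .
\]

\emph{Passing to bounded densities.}
Suppose that a probability law has density $f$ and relative entropy at most $K$ with respect to a measure of mass at most one. Under this law, $(\log f)_+$ has mean at most $K+1$, so the set $\{\log f\le2K+2\}$ has probability at least $1/2$. Condition $\mu_U$ and $\nu_U$ on these sets to obtain $\mu'$ and $\nu'$. They satisfy
\[
\mu'\le e^{24BN+5}\gamma,\qquad
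\nu'\le e^{12\eta n+3}\nu\le e^{\delta N/2}\nu,\qquad
\mu'\otimes\nu'\le4\,\mu_U\otimes\nu_U .
\]
Under $\mu'\otimes\nu'$, the margin has second moment at most $48/\delta^2$ and is below $-1$ with probability at most $36\sqrt\eta$.

Apply Lemma~\ref{lem:tail} with $A=7/\delta$ and with $24B+5/N$ in place of $B$. This gives
\[
42\,\eta^{1/4}/\delta\ge\tfrac34\Phi(-q)-10e^{-\sqrt N},\qquad q:=14\,\delta^{-6}e^{24B/\delta^2}.
\]
Now $q\ge3$ and $q^2=196\delta^2\log(1/\eta)$, so $\Phi(-q)\ge e^{-q^2}\ge\eta^{1/8}$. Since $\eta\ge1/N$, the right-hand side is at least $\eta^{1/8}/2$. We conclude that $\eta^{1/8}\ge\delta/84$, which contradicts $\eta\le\exp(-\delta^{-14})$. \qed

\section*{Derivation of the learning rules}

\subsection*{Preliminaries}
Let $G$ be a $P\times m$ standard Gaussian matrix with $m\le N$. We use the following standard facts.

\emph{Feasibility.} By separation of convex sets, for any matrix $G'$ and vector $\mathbf a$, the inequalities $G'\bd\ge\mathbf a$ have a solution with $|\bd|\le r$ if and only if
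\begin{equation}\label{eq:dual}
\bl\cdot\mathbf a\le r\,|G'^{\,T}\bl|\quad\text{for every unit vector }\bl\ge0 .
\end{equation}
For a nonempty closed set $\Lambda$ of unit vectors in $\RR^P$, let $\omega(\Lambda)=\EE\max_{\bl\in\Lambda}\bl\cdot\bg$, with $\bg$ standard Gaussian. The inequality of \citet{gordon1988} states that, with probability at least $1-e^{-s^2/2}$,
\begin{equation}\label{eq:gordon}
\min_{\bl\in\Lambda}|G^T\bl|\ge\sqrt{m-1}-\omega(\Lambda)-s .
\end{equation}
This route to perceptron feasibility was used by \citet{stojnic2013}.

\emph{Quantization.} For a mesh $h\le1/2$, divide the line into cells $[jh,(j+1)h)$. Let $\hat G$ replace each entry of $G$ by the Gaussian conditional mean of its cell. Encode the index $j$ with $O(\log(2+|j|))$ bits. By concavity of the logarithm, $\hat G$ then occupies $O(Pm\log(1/h))$ bits whenever the mean squared entry of $G$ is at most $2$.

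Given $\hat G$, the entries of $G-\hat G$ are independent, centered and bounded by $h$. Hence $\|G-\hat G\|\le C_0h\sqrt N$ with probability at least $1-2e^{-N}$, for an absolute constant $C_0$ \citep[Theorem~4.4.5]{vershynin2018}. Call $\zeta$ \emph{$s$-subgaussian} if $\EE e^{a\zeta}\le e^{a^2s^2/2}$ for all $a$. By Hoeffding's lemma, if $\bd$ is a function of $\hat G$, then each entry of $(G-\hat G)\bd$ is $h|\bd|$-subgaussian given $\hat G$.

\emph{Deficits caused by noise.} If $\zeta_1,\ldots,\zeta_P$ are $s$-subgaussian with $s\le1/2$, integrating their tails gives, for $a>0$,
\begin{equation}\label{eq:deficit}
\EE\sum_t(-a-\zeta_t)_+^2\le2Ps^2e^{-a^2/(2s^2)}\le Ne^{-a^2/(2s^2)} .
\end{equation}

\emph{Finite precision.} Weights and running sums are rounded to multiples of $N^{-5}$ after each update. Outside an event of exponentially small probability, they are polynomially bounded and each task has norm at most $N$ on the coordinates in use. Each stored vector then takes $O(N\log N)$ bits, and the rounding in one pass changes each margin by at most $1/N$. A learner whose memory would overflow, or whose feasibility problem has no solution, gives up. This is counted as a failure.

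\subsection*{Proof of Lemma~\ref{lem:start}}
Let $G$ consist of the first $\lfloor(1-\theta)N\rfloor$ columns of $X$. The set of nonnegative unit vectors has $\omega\le\EE|\bg_+|\le\sqrt{P/2}$. Since $1-\theta>\alpha/2$, \eqref{eq:gordon} provides a constant $c_0>0$ such that, with probability $1-o(1)$,
\[
|G^T\bl|\ge2c_0\sqrt N\quad\text{for all unit vectors }\bl\ge0 .
\]
Put $\rho=\max\{1,3\sqrt\alpha/c_0\}$. Since $|\bl|_1\le\sqrt P$, \eqref{eq:dual} shows that $G'\bw\ge3\cdot\mathbf 1$ has a solution with $|\bw|\le\rho$ for every $G'$ with $\|G'-G\|\le c_0\sqrt N$.

(a) The function $F(\bw)=N^{-1}\sum_t(3-(G\bw)_t)_+^2$ is convex and vanishes at a point of norm at most $\rho$. By \eqref{eq:norm}, its gradient is $32$-Lipschitz. Gradient descent from zero with step size $1/32$ therefore stays in the ball of radius $2\rho$ and has $F\le16\rho^2/j$ after $j$ steps. Each step takes one pass, and we take $j=\lceil16\rho^2u_*^8\rceil$. The gradient step is nonexpansive, so rounding errors only add, and they change each margin by less than $1$. The result is $u_*$-good at level $2$.

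(b) Store $\hat G$ with mesh $h=e^{-\ell}/\rho$, using $O(\ell N^2)$ bits. For large $u_*$ we have $C_0h\le c_0$. With probability $1-o(1)$, the least-norm solution $\bw$ of $\hat G\bw\ge3\cdot\mathbf 1$ therefore exists and has norm at most $\rho$. It is a function of $\hat G$. After rounding, its true margins are at least $5/2+\zeta_t$, where each $\zeta_t$ is $e^{-\ell}$-subgaussian given $\hat G$. By \eqref{eq:deficit},
\[
\EE\sum_t(-1/2-\zeta_t)_+^2\le N\exp(-e^{2\ell}/8)\le Nu^{-9}.
\]
By Markov's inequality, the result is $u$-good at level $2$ except with probability $1/u+o(1)$. \qed

\subsection*{Proof of Lemma~\ref{lem:repair}}
Condition on the coordinates used so far. The deficits $c_t=(\kappa-\bxi_t\cdot\bw)_+$ are then fixed and satisfy $|\bc|\le\sqrt Nu^{-4}$. The learner can compute $c_t$ when task $t$ is presented. The $m$ new columns form a standard Gaussian matrix $G$.

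In each case we construct $\bd$ with $|\bd|\le1/u$ and
\begin{equation}\label{eq:repair}
(G\bd)_t\ge c_t-1/u+\zeta_t\quad\text{for all }t,
\end{equation}
where the $\zeta_t$ are conditionally $s$-subgaussian and $1/(2u^2s^2)\ge9\log u'$. This is enough. After rounding, the new margins are at least $\kappa-2/u+\zeta_t$. By \eqref{eq:deficit} with $a=1/u$ and Markov's inequality, $\bw+\bd$ is then $u'$-good at level $\kappa-3/u$, except with probability $1/u'\le e^{-u}$. All other exceptional events have probability $e^{-\Omega(m)}$. Their total is less than $1/P\le e^{-u}$, because $m\ge N/\log^3P$.

(a) Use \eqref{eq:hebb}, that is, $\bd=(2/m)G^T\bc$. We may assume that $\bc\ne0$. The vector $\bg=G^T\bc/|\bc|$ is standard Gaussian in $\RR^m$ and is independent of $G_\perp=(\mathbb I-\bc\bc^T/|\bc|^2)G$. We have
\[
G\bd=\frac{2|\bg|^2}{m}\,\bc+G_\perp\bd .
\]
Except with probability $e^{-\Omega(m)}$, $m/2\le|\bg|^2\le2m$. The first term is then at least $\bc$ in every entry, and $|\bd|^2\le8|\bc|^2/m\le8u^{-5}$. Given $\bg$, the entries of $G_\perp\bd$ are centered Gaussians of variance at most $|\bd|^2$. So \eqref{eq:repair} holds with $s^2=8u^{-5}$, and $1/(2u^2s^2)=u^3/16\ge9u$.

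(b) Store $\hat G$ with mesh $h=e^{-u}$. This takes $O(Pmu)=O(N^2/u^2)$ bits, which is at most $N^2/u$ for large $u_*$. Also store the deficits, rounded up to multiples of $1/N$. The resulting vector satisfies $\hat\bc\ge\bc$ and $|\hat\bc|\le2\sqrt Nu^{-4}$. We claim that
\begin{equation}\label{eq:feasible}
\hat G\bd\ge\hat\bc-\mathbf 1/u,\qquad|\bd|\le1/u
\end{equation}
has a solution, except with probability $e^{-\Omega(m)}$.

Let $\Lambda$ be the set of unit vectors with $|\bl|_1\le2\sqrt Nu^{-3}$. For a unit vector $\bl\ge0$ outside $\Lambda$, we have $\bl\cdot\hat\bc-|\bl|_1/u\le0$, so \eqref{eq:dual} holds for it.

To treat $\Lambda$, split each entry of a standard Gaussian vector into its truncation to $[-u,u]$ and a remainder. The remainder has second moment at most $4e^{-u^2/2}$. This gives
\[
\omega(\Lambda)\le2\sqrt Nu^{-2}+2\sqrt P\,e^{-u^2/4}\le\sqrt m/8 .
\]
By \eqref{eq:gordon} with $s=\sqrt m/4$, we have $|G^T\bl|\ge\sqrt m/2$ on $\Lambda$. Also, $\|G-\hat G\|\le C_0e^{-u}\sqrt N\le\sqrt m/4$. For $\bl\in\Lambda$, it follows that
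\[
|\hat G^T\bl|/u\ge\sqrt N\,u^{-5/2}/4\ge|\hat\bc| .
\]
Thus \eqref{eq:dual} holds for every unit vector $\bl\ge0$, which proves the claim.

Let $\bd$ be the least-norm solution of \eqref{eq:feasible}. Under our conditioning, it is a function of $\hat G$. So \eqref{eq:repair} holds with $\zeta_t=((G-\hat G)\bd)_t$ and $s=e^{-u}/u$. Finally, $1/(2u^2s^2)=e^{2u}/2\ge9e^u=9\log u'$. \qed

\end{document}
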